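\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\chol}{\textsc{SparseCholesky}}
\newcommand{\csamp}{\textsc{CliqueSample}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\rank}{rank}

\title{Approximate Gaussian Elimination\\ without the Triangle Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The approximate Gaussian elimination algorithm of Kyng and Sachdeva has one parameter, the number of copies into which each edge is split. Their proof that $O(\log^2 n)$ copies suffice for Laplacians uses the triangle inequality for effective resistances, which fails for block diagonally dominant matrices. We ask how many copies these matrices need, and show that the answer is $\exp(\Theta(\sqrt{\log n}))$. So the algorithm breaks down with polylogarithmically many copies, but still yields an almost linear time solver with no leverage score estimation or recursion. The upper bound is unchanged when the blocks have polynomial size. For Laplacians, we show that the original choice of $\Theta(\eps^{-2}\log^2 n)$ copies is optimal, even on trees.
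\end{abstract}

\section{Introduction}

A Hermitian matrix $L$ made of $n\times n$ blocks, each of size $r\times r$, is \emph{block diagonally dominant} (bDD) if $L_{vv}\succeq\sum_{u\ne v}\norm{L_{vu}}\,I$ for every $v$. Graph Laplacians are bDD. So are connection Laplacians, where each edge carries a unitary matrix and the energy of a vector is $\sum_{uv}w_{uv}\norm{x_v-G_{uv}x_u}^2$. For $r=1$ these are called magnetic Laplacians. Such matrices occur in synchronization and in image and signal processing \cite{SW12,KLPSS16}.

\paragraph{Approximate Gaussian Elimination.}
The algorithm \chol{} of Kyng and Sachdeva \cite{KS16} factors a Laplacian as follows.
\begin{quote}\ttfamily
Split every edge into $\rho$ equal copies.\\
Visit the vertices in random order. At each vertex $v$,\\
\hspace*{1.5em}record its column, and draw $\deg(v)$ random pairs of edges at $v$;\\
\hspace*{1.5em}replace the edges at $v$ by the series connections of these pairs.
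\end{quote}
The copies start with leverage at most $1/\rho$. Because effective resistance is a metric, all their descendants do too, and matrix concentration then shows that $\rho=O(\log^2n)$ suffices.

Kyng and Sachdeva observed that the same argument would cover bDD matrices if these satisfied the triangle inequality, and left open whether they do. A small example shows that they do not. Let $R(b)=b^*L^{-1}b$, where
\[
L=\begin{pmatrix}2&-1&1\\-1&3&-1\\1&-1&2\end{pmatrix}.
\qquad\text{Then}\quad R(e_1-e_2)=R(e_2-e_3)=\tfrac67,\quad R(e_1-e_3)=2 .
\]
In general a series connection can double the leverage, and an edge may have order $\log n$ generations of ancestors. This defeats the proof, but leaves open how the algorithm itself behaves. \emph{How many copies does it need when the triangle inequality is lost?}

\paragraph{Our Results.}
The answer lies strictly between polylogarithmic and polynomial. Let $Z$ be the matrix whose factorization the algorithm outputs. Section~\ref{sec:alg} specifies the algorithm for block matrices and gives the precise statements.

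\begin{theorem}\label{thm:intro}
Let $1\le r\le \mathrm{poly}(n)$. The number of copies that \chol{} needs to achieve $\frac12L\preceq Z\preceq\frac32L$ with high probability, on every positive definite bDD matrix, is
\[
\rho=\exp\bigl(\Theta(\sqrt{\log n})\bigr).
\]
If $\rho$ is polylogarithmic, there is a planar magnetic Laplacian of maximum degree four for which the condition number of $Z$ relative to $L$ is $n^{\Omega(1/\log\log n)}$ with high probability.
\end{theorem}

For any $r$, an input with $m$ nonzero blocks is factored using an expected $m\,(nr)^{o(1)}$ operations on $r\times r$ matrices. The same bound holds for the number of blocks in the factor.

Kyng and Sachdeva also suggested that a stronger concentration inequality might improve their bounds for Laplacians. It cannot reduce the number of copies.

\begin{theorem}\label{thm:introlap}
For Laplacians and $0<\eps\le1/2$, the number of copies needed to achieve $(1-\eps)L\preceq Z\preceq(1+\eps)L$ with high probability is $\Theta(\eps^{-2}\log^2n)$.
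\end{theorem}

The upper bound in Theorem~\ref{thm:introlap} is \cite[Theorem 3.1]{KS16}. We prove the lower bound.

\paragraph{Technical Contributions.}
Instead of bounding the leverage of each edge, we track the total leverage in excess of a threshold $\tau$. A series connection averages the leverages of its parents, apart from a cross term, and averaging creates no excess. The cross term matters only when the parents are aligned. Few edges at a vertex can be aligned with a given one, because together they are dominated by the current matrix.

As a result, excess above $\tau$ is created at rate $O((\rho\tau)^{-1/2})$ times the excess above $\tau/4$. Over $J$ geometric thresholds these rates multiply to $2^{-\Omega(J^2)}$, and $J\approx\sqrt{\log(nr)}$ thresholds suffice.

The lower bound shows that this rare growth does occur. On a short ladder, two descendants of one edge can be joined head to tail, so that their magnetic phases add. This doubles the leverage, roughly speaking, and for Laplacians it has no effect because there are no phases. A run of $t$ doublings has probability $(\rho t)^{-O(t)}$, so a graph with many ladders contains such a run.

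For Theorem~\ref{thm:introlap}, the copies of a light edge next to a heavy path behave like a critical branching process that runs for $\Theta(\log n)$ generations.

\paragraph{Comparison to other bDD solvers.}
Kyng, Lee, Peng, Sachdeva and Spielman \cite{KLPSS16} construct a bDD solver in time $O(m\log n+n\log^{2+o(1)}n)$ for constant $r$. An appendix of \cite{KS16} sketches a recursive variant of \chol{} that takes time $O(m\log^3n+n\log^5n)$. For constant $r$, both are faster than the algorithm studied here. Both estimate leverage scores by recursive linear solves, and sparsify to a number of blocks that is at least proportional to $nr$. Our bound of $m(nr)^{o(1)}$ blocks is polynomially smaller than this when $m=O(n)$ and $r=n^{\Omega(1)}$. Resistances in connection graphs were introduced, for sparsification, by Chung, Zhao and Kempton \cite{CZK14}.

\paragraph{Comparison to other sampling rules.}
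Later elimination rules for Laplacians use dependent samples that keep the graph connected \cite{GKS23,BKZ26,CMG26}. Our lower bounds concern the independent samples of \cite{KS16}, and make no claim about those rules.

\section{Preliminaries}\label{sec:prelim}

Let $n\ge2$ and $N=nr$. A vector $x\in\C^N$ has blocks $x_v\in\C^r$. We identify a Hermitian matrix $A$ with the form $A(x)=x^*Ax$. The operator, Frobenius and trace norms are $\norm{\cdot}$, $\norm{\cdot}_F$ and $\norm{\cdot}_1$. Arithmetic is exact.

\paragraph{Multi-Edges with Gains.}
A multi-edge $e$ has distinct endpoints $u,v$, a weight $w_e>0$, and a \emph{gain} $G\in\C^{r\times r}$ from $u$ to $v$, with $\norm G\le1$. Its gain from $v$ to $u$ is $G^*$. Its matrix is the positive semidefinite form
\[
Y_e(x)=w_e\bigl(\norm{x_u}^2+\norm{x_v}^2-2\re x_v^*Gx_u\bigr).
\]
We store a bDD matrix as $S(x)=\sum_eY_e(x)+\sum_vx_v^*Q_vx_v$ with every $Q_v\succeq0$. To put a matrix in this form, give each nonzero off-diagonal block the weight $\norm{S_{vu}}$ and the gain $-S_{vu}/\norm{S_{vu}}$.

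\paragraph{Pivots.}
A block Cholesky factorization in the order $\pi$ is an identity $A=\sum_{k=1}^n\mathcal L_kD_k\mathcal L_k^*$. Here $\mathcal L_k\in\C^{N\times r}$ has the block $I$ at $\pi(k)$ and vanishes at $\pi(1),\dots,\pi(k-1)$. The matrices $D_k\succeq0$ are the \emph{pivots}.

\begin{fact}\label{fact:pivot}
$\xi^*D_k\xi=\min\{A(x):x_{\pi(k)}=\xi,\ x_{\pi(j)}=0\text{ for }j>k\}$. In particular, the pivots are monotone in $A$.
\end{fact}

Indeed, back substitution chooses the earlier blocks of $x$ so that $\mathcal L_i^*x=0$ for all $i<k$.

\paragraph{Clique Structure of the Schur Complement.}
Fix a vertex $v$ of $S$ that has at least one multi-edge. For $e\ni v$, let $u_e$ be the other endpoint, let $G_e$ be the gain from $u_e$ to $v$, and write $z_e=G_ex_{u_e}$. Put
\[
d=\sum_{e\ni v}w_e,\qquad D=dI+Q_v,\qquad K=dD^{-1},
\]
so that $0\prec K\preceq I$. The \emph{star} of $v$ is $(S)_v(x)=\sum_{e\ni v}Y_e(x)+x_v^*Q_vx_v$. Let $\mathcal L$ be the block column of $S$ at $v$, multiplied on the right by $D^{-1}$. Completing the square in $x_v$ gives $(S)_v=\mathcal LD\mathcal L^*+C_v$, where
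\begin{equation}\label{eq:clique}
C_v(x)=\frac1{2d}\sum_{e,f\ni v}w_ew_f\bigl(\norm{x_{u_e}}^2+\norm{x_{u_f}}^2-2\re z_f^*Kz_e\bigr).
\end{equation}
The sum is over ordered pairs and includes $e=f$. This is a form of the clique structure used in \cite{KLPSS16,KS16}. If $v$ has no multi-edges, take $D=Q_v$ and $C_v=0$, and let $\mathcal L$ be $I$ at $v$ and zero elsewhere.

\paragraph{Excess.}
For $\tau>0$ and Hermitian $A$, define
\[
\varphi_\tau(A)=\Tr(A-\tau I)_+=\max_{0\preceq P\preceq I}\Tr P(A-\tau I).
\]
The second expression shows that $\varphi_\tau$ is convex and monotone, and that $\varphi_\tau(A+B)\le\varphi_\tau(A)+\norm B_1$. The first shows that $\varphi_\tau(R^*R)=\varphi_\tau(RR^*)$.

\section{The \chol{} Algorithm for bDD Matrices}\label{sec:alg}

A block version of the sampler is not written out in \cite{KS16}. We keep its distribution, its number of samples and its weights, and read the gains off \eqref{eq:clique}.

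\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
$\chol(L,\rho)$
\begin{enumerate}\itemsep0pt
\item Obtain $S^{(0)}$ from $L$ by replacing each multi-edge $e$ with $\rho$ copies of weight $w_e/\rho$.
\item For $k=1,\dots,n$:
\begin{enumerate}\itemsep0pt
\item Choose $v=\pi(k)$ uniformly among the remaining vertices.
\item Record the pivot $D_k=D$ and the column $\mathcal L_k=\mathcal L$ of $S^{(k-1)}$ at $v$.
\item Set $S^{(k)}=S^{(k-1)}-(S^{(k-1)})_v+\csamp(S^{(k-1)},v)$.
\end{enumerate}
\item Return the factorization $Z=\sum_k\mathcal L_kD_k\mathcal L_k^*$.
\end{enumerate}
$\csamp(S,v)$ returns the sum of $\deg(v)$ independent samples, each drawn as follows.
\begin{enumerate}\itemsep0pt
\item Draw $e\ni v$ with probability $w_e/d$. Independently draw $f\ni v$ uniformly.
\item Form $Y_{ef}$, with weight $w_{ef}=\frac{w_ew_f}{w_e+w_f}$ and gain $G_f^*KG_e$ from $u_e$ to $u_f$.
\item If $u_e=u_f$, the sample is a \emph{loop}, and its form is added to $Q_{u_e}$. Otherwise it is a new multi-edge.
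\end{enumerate}
\end{minipage}}
\end{center}

On a Laplacian, $K=1$ and all loops are zero, so this is exactly the algorithm of \cite{KS16}. On any input, the random choices depend on the weights alone.

The ordered pair $(e,f)$ is drawn $w_e/d$ times in expectation, and $Y_{ef}=Y_{fe}$. So for any function $F$,
\begin{equation}\label{eq:intensity}
\E\sum_{\text{samples }Y}F(Y)=\sum_{e,f\ni v}\frac{w_e+w_f}{2d}\,F(Y_{ef}).
\end{equation}
In particular, by \eqref{eq:clique}, the samples sum to $C_v$ in expectation.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ with the following property. Let $L$ be a positive definite bDD matrix with $m$ multi-edges, let $0<\eps,p\le1/2$, and let
\[
\rho\ge\eps^{-2}\exp\Bigl(C\sqrt{\ln (N/(\eps p))}\Bigr).
\]
Then $(1-\eps)L\preceq Z\preceq(1+\eps)L$ with probability at least $1-p$. The expected number of operations on $r\times r$ matrices is $O(n+\rho m\log n)$, as is the expected number of nonzero blocks in the factor.
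\end{theorem}

Let $\kappa(L,Z)$ be the infimum of $b/a$ over all $a,b>0$ with $aL\preceq Z\preceq bL$. The next two theorems hold for all $n$ larger than an absolute constant.

\begin{theorem}\label{thm:ladder}
Let $\rho\ge1$, and suppose that $t=\lfloor\ln n/(46\ln(8\rho\ln n))\rfloor\ge1$. There is a positive definite magnetic Laplacian $L$, on a connected planar graph with $n$ vertices and maximum degree four, such that with probability at least $1-\exp(-n^{1/3})$,
\[
\kappa(L,Z)\ge\frac{2^t}{8\rho(t+1)}.
\]
\end{theorem}

\begin{theorem}\label{thm:tree}
There is an absolute constant $c>0$ with the following property. If $0<\eps\le1/2$ and $1\le\rho\le c\,\eps^{-2}\ln^2n$, then some weighted tree on $n$ vertices has $Z\not\succeq(1-\eps)L$ with probability at least $1-\exp(-n^{1/3})$.
\end{theorem}

The bound in Theorem~\ref{thm:ladder} tends to infinity when $\rho\le\exp(\sqrt{\ln n}/10)$. It is $n^{\Omega(1/\log\log n)}$ when $\rho$ is polylogarithmic. Tensoring the example with $I_r$ gives the same bound for every block size. So Theorems~\ref{thm:upper} and~\ref{thm:ladder} imply Theorem~\ref{thm:intro}, and Theorem~\ref{thm:tree} gives the lower bound in Theorem~\ref{thm:introlap}.

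\section{Analysis of the Algorithm using Excess Leverage}\label{sec:analysis}

This section proves Theorem~\ref{thm:upper}, assuming one lemma about \csamp{} that is proved in Section~\ref{sec:clique}. For a Hermitian matrix $A$, write $\ol A=L^{-1/2}AL^{-1/2}$.

\subsection{The Stopped Martingale}

We use the martingale of \cite{KS16}, with a two-sided version of its stopping rule. Let
\[
L^{(k)}=S^{(k)}+\sum_{i\le k}\mathcal L_iD_i\mathcal L_i^*.
\]
Then $L^{(0)}=L$ and $L^{(n-1)}=Z$. If $Y_{k,1},Y_{k,2},\dots$ are the samples of step $k$, then
\[
L^{(k)}-L^{(k-1)}=\sum_i\bigl(Y_{k,i}-\E_kY_{k,i}\bigr),
\]
where $\E_k$ conditions on the earlier steps and on $\pi(k)$.

Let $\one_k$ indicate that $\norm{\ol{L^{(i)}}-I}\le\eps$ for all $i<k$. It is determined before step $k$. Each multi-edge lies in two stars, and $S^{(k-1)}\preceq L^{(k-1)}$. So when $\one_k=1$,
\begin{equation}\label{eq:stars}
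\ol{C_v}\preceq\ol{(S^{(k-1)})_v}\preceq\ol{S^{(k-1)}}\preceq\tfrac32I
\quad\text{for every }v,\qquad
\E_{\pi(k)}\ol{C_{\pi(k)}}\preceq\frac3{n-k+1}I .
\end{equation}

We will apply the following bound for bags-of-dice martingales. The dimension factor appears in its proof in \cite{KS16}, and we have combined the two tails.

\begin{theorem}[{\cite[Theorem 4.3]{KS16}}]\label{thm:dice}
Consider a process whose $k$th step reveals a random variable and then a list of $N\times N$ Hermitian matrices $X_{k,i}$. Conditional on that variable and the earlier steps, suppose that the list has a fixed length and that its members are independent with mean zero. Let $V_k=\sum_i\E_kX_{k,i}^2$, under the same conditioning. Suppose that always
\[
\norm{X_{k,i}}\le\sigma_1,\qquad\norm{V_k}\le\sigma_2^2,\qquad\E[V_k\mid\text{earlier steps}]\preceq\Omega_k,
\]
where the $\Omega_k$ are deterministic and $\norm{\sum_k\Omega_k}\le\sigma_3^2$. Then for $a>0$,
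\[
\Pr\Bigl[\Bigl\lVert\sum_{k,i}X_{k,i}\Bigr\rVert>a\Bigr]\le2Ne^{-a^2/(4\sigma^2)},
\qquad\sigma^2=\max\Bigl\{\sigma_3^2,\frac{a\sigma_1}2,\frac{4a\sigma_2}5\Bigr\}.
\]
\end{theorem}

\subsection{The Growth of Excess Leverage}

The next lemma takes the place of the triangle inequality.

\begin{lemma}\label{lem:step}
Suppose that $\one_k=1$ and $\pi(k)=v$. If $\eta=(\rho\tau)^{-1/2}\le1/51$, then
\[
\E_k\sum_i\varphi_\tau(\ol{Y_{k,i}})\le\sum_{e\ni v}\varphi_\tau(\ol{Y_e})+112\,\eta\sum_{e\ni v}\varphi_{\tau/4}(\ol{Y_e}).
\]
The sum on the left includes loops.
\end{lemma}

We iterate this over geometric thresholds, in the manner of De Giorgi's level set method. Put
\[
\tau_j=\frac{4^j(224\ln n)^2}{\rho},\qquad\eta_j=(\rho\tau_j)^{-1/2}=\frac{2^{-j}}{224\ln n}.
\]

\begin{lemma}\label{lem:total}
For every $J\ge1$,
\[
\E\sum_{k=1}^{n-1}\one_k\sum_i\varphi_{\tau_J}(\ol{Y_{k,i}})\le\tfrac32(2\ln n+1)\,N\,2^{-J(J+1)/2}.
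\]
\end{lemma}

\begin{proof}
Let $\Phi_j^{(k)}$ be the sum of $\varphi_{\tau_j}(\ol{Y_e})$ over the multi-edges of $S^{(k)}$. Define
\[
b_j(k)=\E\bigl[\one_{k+1}\Phi_j^{(k)}\bigr],\qquad B_j=\max_{0\le k\le n-1}b_j(k).
\]
Every initial copy has $\norm{\ol{Y_e}}\le1/\rho\le\tau_j$, so $b_j(0)=0$. Also $\Phi_0^{(k)}\le\Tr\ol{S^{(k)}}$, so $B_0\le\frac32N$.

A multi-edge is incident on $\pi(k)$ with probability $2/(n-k+1)$. Since $\one_{k+1}\le\one_k$, Lemma~\ref{lem:step} gives, for $j\ge1$,
\[
b_j(k)\le b_j(k-1)+\frac{224\,\eta_j}{n-k+1}\,b_{j-1}(k-1).
\]
Now $\sum_{k=1}^{n-1}1/(n-k+1)\le\ln n$. Hence $B_j\le2^{-j}B_{j-1}$, and so $B_j\le\frac32N2^{-j(j+1)/2}$.

Apply Lemma~\ref{lem:step} once more and average over $\pi(k)$. The expectation in the statement is at most
\[
2\ln n\,(B_J+112\,\eta_JB_{J-1})=2\ln n\cdot B_J+2^{-J}B_{J-1},
\]
which gives the claim.
\end{proof}

\subsection{Concentration of the Factorization}

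\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\Lambda=\ln(4N/p)$, and let $J$ be the least positive integer with
\[
2^{J(J+1)/2}\ge12(2\ln n+1)N/(\eps p).
\]
Then $J=O(\sqrt{\ln(N/(\eps p))})$. For a large enough $C$, the hypothesis on $\rho$ therefore gives
\[
\tau:=\tau_J\le\eps^2/(64\Lambda^2).
\]

Let $M=\sum_{k<n}\one_k(\ol{L^{(k)}}-\ol{L^{(k-1)}})$. If $\norm{\ol{L^{(k)}}-I}>\eps$ for some $k$, then $M=\ol{L^{(k)}}-I$ for the first such $k$. So it is enough to show that $\Pr[\norm M>\eps]\le p$.

Split each sample spectrally as $\ol Y=Y'+Y''$, where $Y''=(\ol Y-\tau I)_+$. Then $0\preceq Y'\preceq\tau I$ and $Y'\preceq\ol Y$. Correspondingly $M=M'+M''$, where
\[
M'=\sum_{k,i}\one_k(Y'_{k,i}-\E_kY'_{k,i}),\qquad M''=\sum_{k,i}\one_k(Y''_{k,i}-\E_kY''_{k,i}).
\]
Since $\Tr Y''=\varphi_\tau(\ol Y)$, Lemma~\ref{lem:total} gives $\E\norm{M''}\le\eps p/4$. By Markov's inequality, $\Pr[\norm{M''}>\eps/2]\le p/2$.

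For $M'$, we have
\[
\sum_i\E_k(Y'_{k,i}-\E_kY'_{k,i})^2\preceq\tau\sum_i\E_k\ol{Y_{k,i}}=\tau\,\ol{C_{\pi(k)}}.
\]
By \eqref{eq:stars}, Theorem~\ref{thm:dice} applies with $\sigma_1=\tau$, $\sigma_2^2=\frac32\tau$ and $\sigma_3^2=3\tau\ln n$. For $a=\eps/2$, the bound on $\tau$ gives $\sigma^2\le\eps^2/(16\Lambda)$. Hence $\Pr[\norm{M'}>\eps/2]\le2Ne^{-\Lambda}=p/2$.

It remains to bound the cost. The number of multi-edges never increases, so the expected degree of $\pi(k)$ is at most $2\rho m/(n-k+1)$. Step $k$ takes $O(1+\deg(\pi(k)))$ block operations and records at most $1+\deg(\pi(k))$ nonzero blocks in $\mathcal L_k$. Summing over $k$ completes the proof.
\end{proof}

\section{Clique Sampling Proofs}\label{sec:clique}

Lemma~\ref{lem:step} rests on two facts. The first is that every multi-edge is light compared with the pivot, whatever its leverage. Here the triangle inequality is still available, because we need it only in the underlying weighted graph.

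\begin{lemma}\label{lem:light}
If $\one_k=1$ and $\pi(k)=v$, then $D\succeq\frac12\rho w_eI$ for every $e\ni v$.
\end{lemma}

\begin{proof}
Let $L_0$ be the ordinary Laplacian with the edges and weights of $L$, and let $R_0$ be its effective resistance. Every multi-edge with endpoints $u,v$ satisfies $1/w_e\ge\rho R_0(u,v)$. This holds for the initial copies. It is inherited because $1/w_{ef}=1/w_e+1/w_f$ and $R_0$ is a metric on each component \cite{KR93}.

Gains are contractions, so $L(x)\ge L_0(y)$, where $y_u=\norm{x_u}$. (This is the diamagnetic inequality.) Given $\xi$, let $x_v=\xi$ and let $x$ vanish on the other remaining vertices. Extend $x$ to the eliminated vertices so that $\mathcal L_i^*x=0$ for $i<k$. Then
\[
\xi^*D\xi=L^{(k-1)}(x)\ge\tfrac12L_0(y)\ge\frac{\norm\xi^2}{2R_0(u_e,v)}\ge\tfrac12\rho w_e\norm\xi^2.\qedhere
\]
\end{proof}

The second fact is that mixing two matrices creates excess only where a large part of one overlaps the other.

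\begin{lemma}\label{lem:mix}
Let $R_1,R_2\in\C^{q\times N}$ and $W\in\C^{q\times q}$, with $\norm W\le1$. Let $\alpha,\beta\ge0$ satisfy $\alpha^2+\beta^2=1$, and put
\[
Y=\alpha^2R_1^*R_1+\beta^2R_2^*R_2-\alpha\beta(R_2^*WR_1+R_1^*W^*R_2).
\]
Let $P_i$ project onto the eigenspaces of $T_i=R_iR_i^*$ with eigenvalues above $\tau/2$. Then
\[
\varphi_\tau(Y)\le\alpha^2\varphi_\tau(T_1)+\beta^2\varphi_\tau(T_2)+2\alpha\beta\norm W\bigl(\norm{P_1R_1R_2^*}_1+\norm{P_2R_2R_1^*}_1\bigr).
\]
\end{lemma}

\begin{proof}
The left side is convex in $W$. For $W=0$, the claim is the convexity of $\varphi_\tau$. Every contraction is the average of two unitaries, so $W$ is a convex combination of $0$ and two unitaries, with total coefficient $\norm W$ on the unitaries. It is therefore enough to treat a unitary $W$. Replacing $R_1$ by $WR_1$, we may assume that $W=I$.

Now $Y=R^*R$ for $R=\alpha R_1-\beta R_2$. With $O=R_1R_2^*$,
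\[
RR^*=\alpha^2T_1+\beta^2T_2-\alpha\beta(O+O^*).
\]
Let $O_0=(I-P_1)O(I-P_2)$ and $A=\alpha(I-P_1)R_1+\beta(I-P_2)R_2$. Expanding $AA^*\succeq0$ gives
\[
-\alpha\beta(O_0+O_0^*)\preceq\alpha^2(I-P_1)T_1+\beta^2(I-P_2)T_2.
\]
Put $T_i'=T_i+(I-P_i)T_i$. Then
\[
RR^*\preceq\alpha^2T_1'+\beta^2T_2'-\alpha\beta\bigl((O-O_0)+(O-O_0)^*\bigr).
\]
Passing from $T_i$ to $T_i'$ doubles only eigenvalues that are at most $\tau/2$, so $\varphi_\tau(T_i')=\varphi_\tau(T_i)$. Also $O-O_0=P_1O+(I-P_1)OP_2$, which has trace norm at most $\norm{P_1O}_1+\norm{P_2O^*}_1$. The properties of $\varphi_\tau$ listed in Section~\ref{sec:prelim} now give the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
For $e,f\ni v$, put $\alpha^2=w_f/(w_e+w_f)$ and $\beta^2=w_e/(w_e+w_f)$. For any numbers $g_e$,
\begin{equation}\label{eq:average}
\sum_{e,f\ni v}\frac{w_e+w_f}{2d}\,(\alpha^2g_e+\beta^2g_f)=\sum_{e\ni v}g_e.
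\end{equation}

\emph{Removing the diagonal term.}
Let $y_e=z_e-x_v$ and $s_e=(I-G_e^*G_e)^{1/2}x_{u_e}$. Define the positive semidefinite form $\psi(a,b)=\norm a^2+\norm b^2-2\re b^*Ka$. Then
\[
Y_e(x)=w_e(\norm{y_e}^2+\norm{s_e}^2),\qquad
Y_{ef}(x)=w_{ef}\bigl(\psi(z_e,z_f)+\norm{s_e}^2+\norm{s_f}^2\bigr).
\]
Let $Y^0_{ef}$ be the second form with $\psi(y_e,y_f)$ in place of $\psi(z_e,z_f)$. We have $(z_e,z_f)=(y_e,y_f)+(x_v,x_v)$, so
\[
Y_{ef}(x)\le(1+\eta)Y^0_{ef}(x)+(1+1/\eta)\,w_{ef}\,\psi(x_v,x_v).
\]
The matrices $D$ and $Q_v$ commute, and $I-K=D^{-1}Q_v$. By Lemma~\ref{lem:light} and \eqref{eq:stars},
\[
w_{ef}\,\psi(x_v,x_v)=2w_{ef}\,x_v^*D^{-1}Q_vx_v\le\frac4\rho\,x_v^*Q_vx_v\le\frac6\rho\,L(x).
\]
Since $1/\rho=\eta^2\tau$, it follows that $\ol{Y_{ef}}\preceq(1+\eta)\ol{Y^0_{ef}}+12\eta\tau I$.

For $\mu\ge0$ and $\eta\le1/51$,
\[
\bigl((1+\eta)\mu+12\eta\tau-\tau\bigr)_+\le(\mu-\tau)_++51\eta\,(\mu-\tau/2)_+.
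\]
Indeed, the left side vanishes unless $\mu\ge3\tau/4$, and in that range $\mu+12\tau\le51(\mu-\tau/2)$. Sum this inequality over the eigenvalues of $\ol{Y^0_{ef}}$. Then use $Y^0_{ef}\preceq2(\alpha^2Y_e+\beta^2Y_f)$, the identity $\varphi_{\tau/2}(2A)=2\varphi_{\tau/4}(A)$, and convexity. This gives
\begin{equation}\label{eq:diag}
\varphi_\tau(\ol{Y_{ef}})\le\varphi_\tau(\ol{Y^0_{ef}})+102\,\eta\bigl(\alpha^2\varphi_{\tau/4}(\ol{Y_e})+\beta^2\varphi_{\tau/4}(\ol{Y_f})\bigr).
\end{equation}

\emph{Mixing.}
Define $R_e\in\C^{2r\times N}$ by $R_eL^{1/2}x=\sqrt{w_e}\,(y_e,s_e)$. Then $\ol{Y_e}=R_e^*R_e$, and $\ol{Y^0_{ef}}$ is the matrix of Lemma~\ref{lem:mix} for $R_e$, $R_f$ and $W=K\oplus0$. Let $P_e$ be the projection associated with $R_e$. Combining that lemma with \eqref{eq:intensity}, \eqref{eq:average} and \eqref{eq:diag}, we get
\begin{equation}\label{eq:cross}
\E_k\sum_i\varphi_\tau(\ol{Y_{k,i}})\le\sum_e\varphi_\tau(\ol{Y_e})+102\,\eta\sum_e\varphi_{\tau/4}(\ol{Y_e})
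+2\norm K\sum_{e,f}\frac{\sqrt{w_ew_f}}d\,\norm{P_eR_eR_f^*}_1.
\end{equation}

\emph{Bounding the overlaps.}
Fix $e$, and let $t_e=\Tr P_eR_eR_e^*$. This is a sum of eigenvalues exceeding $\tau/2$, so
\[
\rank P_e\le2t_e/\tau\qquad\text{and}\qquad t_e\le2\varphi_{\tau/4}(\ol{Y_e}).
\]
By \eqref{eq:stars}, $\sum_fR_f^*R_f\preceq\frac32I$. Using $\sum_fw_f=d$ and the Cauchy--Schwarz inequality,
\[
\sum_f\sqrt{\frac{w_f}d}\,\norm{P_eR_eR_f^*}_1
\le\Bigl(\rank P_e\cdot\sum_f\norm{P_eR_eR_f^*}_F^2\Bigr)^{1/2}
\le\Bigl(\frac{2t_e}\tau\cdot\frac{3t_e}2\Bigr)^{1/2}
\le\frac{2\sqrt3}{\sqrt\tau}\,\varphi_{\tau/4}(\ol{Y_e}).
\]
Lemma~\ref{lem:light} gives $\norm Kw_e/d\le2/\rho$. As $\norm K\le1$, this implies $\norm K\sqrt{w_e/d}\le\sqrt{2/\rho}$. So the last term of \eqref{eq:cross} is at most $4\sqrt6\,\eta\sum_e\varphi_{\tau/4}(\ol{Y_e})$, and $4\sqrt6<10$.
\end{proof}

\section{Lower Bound Proofs}\label{sec:lower}

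Both examples consist of as many disjoint copies of a gadget as fit on $n$ vertices. Each gadget has a \emph{root}. The roots and the leftover vertices are joined in a path, the \emph{spine}.

Suppose that a root is eliminated last within its gadget. Then the other vertices of the gadget are never adjacent to an outside vertex, and outside eliminations do not affect their stars. The relative orders in different gadgets are independent. We will call a gadget \emph{bad} if its root comes last and a further event occurs, determined by its internal order and by the samples at its non-root vertices. Different gadgets are therefore bad independently.

\subsection{Doubling a Phase on a Ladder}

\begin{proof}[Proof of Theorem~\ref{thm:ladder}]
Put $\theta=\pi/2^{t+1}$, where $\pi$ now denotes the constant. The gadget has vertices $a_i,b_i$ for $0\le i\le t$ and $c_i$ for $0\le i<t$. Its root is $a_t$. It has the following $4t+2$ edges:
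\begin{itemize}\itemsep0pt
\item $a_0b_0$, with weight $1$ and gain $e^{\mathrm i\theta}$ from $a_0$ to $b_0$;
\item $a_ia_{i+1}$, $b_ib_{i+1}$, $a_ic_i$ and $b_ic_i$, with weight $2^{-i}$, for $0\le i<t$;
\item $a_tb_t$, with weight $2^{-t}$.
\end{itemize}
Spine edges have weight $\theta^2$. All other gains are $1$, and initially every $Q_v$ is zero. The graph is connected and the gain around the cycle $a_0b_0c_0$ is not $1$, so $L\succ0$.

Define the \emph{length} of a multi-edge to be $1/(\rho w_e)$, and its \emph{phase} to be the argument of its gain. Here $K$ is a positive scalar, so both quantities add under series connection.

\emph{The bad event.}
We require the gadget to be eliminated in the order
\[
b_0,a_0,c_0,\quad b_1,a_1,c_1,\quad\dots,\quad b_t,a_t,
\]
and we prescribe the first one or two samples at each non-root vertex. Suppose that stage $i<t$ begins with a multi-edge $a_i\to b_i$ of length $(2i+1)2^i$ and phase $2^i\theta$. For $i=0$, a copy of $a_0b_0$ will do.
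\begin{enumerate}\itemsep0pt
\item At $b_i$, pair this multi-edge once with a copy of $b_ib_{i+1}$ and once with a copy of $b_ic_i$. This creates $a_i\to b_{i+1}$ and $a_i\to c_i$.
\item At $a_i$, pair the first of these with a copy of $c_ia_i$, and the second with a copy of $a_{i+1}a_i$. This creates $c_i\to b_{i+1}$ and $a_{i+1}\to c_i$, each of length $(2i+3)2^i$ and phase $2^i\theta$.
\item At $c_i$, pair these two. This creates $a_{i+1}\to b_{i+1}$, of length $(2i+3)2^{i+1}$ and phase $2^{i+1}\theta$.
\end{enumerate}
Each original copy used here is still present, since neither of its endpoints was eliminated earlier.

Finally, at $b_t$, pair the resulting multi-edge with a copy of $b_ta_t$. This creates a loop at $a_t$ of length $(2t+2)2^t$, whose gain is purely imaginary. The loop adds twice its weight to $Q_{a_t}$. So the pivot of $Z$ at $a_t$ is at least $1/(\rho(t+1)2^t)$.

Apply Fact~\ref{fact:pivot} to the indicator vector of the gadget. It shows that the pivot of $L$ at $a_t$, in the same order, is at most
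\[
|1-e^{\mathrm i\theta}|^2+2\theta^2\le3\theta^2<8\cdot4^{-t}.
\]
So $Z\preceq bL$ forces $b\ge2^t/(8\rho(t+1))$. The first pivots of $Z$ and $L$ are equal, so $aL\preceq Z$ forces $a\le1$. One bad gadget therefore gives the claimed bound on $\kappa(L,Z)$.

\emph{Its probability.}
The gadget always contains at most $(4t+2)\rho$ multi-edges. A multi-edge at a vertex descends from an original copy at that vertex, and is no heavier than its ancestors. So at a non-root vertex with index $i$, every weight is at most $2^{1-i}/\rho$, and $d\le(4t+2)2^{1-i}$.

Every multi-edge that we pair at such a vertex has weight at least $2^{-i}/(\rho(2t+3))$. A sample thus equals its prescribed ordered pair with conditional probability at least
\[
\frac1{2\rho(2t+3)(4t+2)}\cdot\frac1{(4t+2)\rho}\ge\frac1{360\,t^3\rho^2}.
\]
There are $5t+1$ prescribed samples, so the gadget is bad with probability at least
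\[
\frac{(360\,t^3\rho^2)^{-(5t+1)}}{(3t+2)!}\ge(8\rho t)^{-23t}\ge n^{-1/2}.
\]
There are at least $n/(6\ln n)$ gadgets. The probability that none is bad is at most $\exp(-\sqrt n/(6\ln n))$.
\end{proof}

\subsection{A Light Edge on a Tree}

\begin{lemma}\label{lem:binomial}
There is an absolute constant $0<c_0<1$ with the following property. Let $\ell,h$ be integers with $1\le\ell\le4h$, and let $X$ be binomial with $\ell+h$ trials and mean at most $\ell+0.01$. Then
\[
\Pr\bigl[\sqrt X\le\sqrt\ell-\tfrac12\bigr]\ge c_0.
\]
\end{lemma}

\begin{proof}
The event holds whenever $X\le\ell-\sqrt\ell$. By monotonicity we may take the mean to be $\ell+0.01$. The success probability is then at most $0.81$, so the variance lies between $0.19\ell$ and $1.01\ell$. The Berry--Esseen theorem gives the claim when $\ell$ exceeds an absolute constant $\ell_0$. For $\ell\le\ell_0$, we have $\Pr[X=0]\ge e^{-3\ell_0}$.
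\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
Let $s=\lfloor n^\gamma\rfloor$, for a small absolute constant $\gamma>0$ chosen below. The gadget is a path $z,v_1,\dots,v_s$ with root $z$. The edge $zv_1$ has weight $1/(100\rho s)$. All other edges, including those of the spine, have weight $1$.

Call $v_i$ a \emph{record} if it is eliminated after $v_1,\dots,v_{i-1}$, and let $T+1$ be the number of records. In a uniformly random order, these events are independent and have probabilities $1/i$. By Chebyshev's inequality, with probability at least $1/(2s+2)$ the root comes last and
\[
\tfrac12\ln s\le T\le2\ln s.
\]
Fix such an order.

Multi-edges in the gadget join consecutive remaining vertices. If the original path between two such vertices has resistance $R$, then every multi-edge between them has weight $1/(\rho R)$. Exact elimination would join them by an edge of weight $1/R$, which corresponds to exactly $\rho$ multi-edges.

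Let $\ell$ count the multi-edges between $z$ and the first remaining $v_i$. It starts at $\rho$ and changes only when a record is eliminated. Consider one of the first $T$ records, and suppose that $\ell\le\rho$. This vertex has $\ell$ multi-edges of weight $w$ toward $z$, and $h$ multi-edges of weight $w'$ on its other side, where $w/w'\le1/(100\rho)$. There are three cases.
\begin{itemize}
\item If $h<\rho/4$, then the ratio of the pivots of $Z$ and $L$ at this vertex is
\[
\frac{\ell w+hw'}{\rho(w+w')}<\frac12\le1-\eps.
\]
By Fact~\ref{fact:pivot}, $Z\not\succeq(1-\eps)L$.
\item If $h\ge\rho/4$ and $\ell=0$, then $\ell$ remains zero.
\item Otherwise $1\le\ell\le4h$. A sample is a multi-edge exactly when its parents lie on opposite sides. So the new value of $\ell$ is binomial with $\ell+h$ trials and mean
\[
\frac{\ell h(w+w')}{\ell w+hw'}\le\ell\Bigl(1+\frac w{w'}\Bigr)\le\ell+0.01.
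\]
By Lemma~\ref{lem:binomial}, $\sqrt\ell$ drops by at least $1/2$ with conditional probability at least $c_0$.
\end{itemize}
Hence, with probability at least $c_0^T$, either the first case occurs or the last record is reached with
\[
\sqrt\ell\le\max\{0,\sqrt\rho-T/2\}.
\]
Call the gadget bad if its order is as above and one of these outcomes occurs.

At the last record, the ratio of the pivots of $Z$ and $L$ is $\ell/\rho$. If $\rho<\ln^2s/(16\eps^2)$, then $T/2>\eps\sqrt\rho$, and the second outcome gives $\ell/\rho<1-\eps$. So under this condition on $\rho$, any bad gadget implies $Z\not\succeq(1-\eps)L$.

Each gadget is bad with probability at least $c_0^{2\ln s}/(2s+2)=s^{-O(1)}$, and there are $\lfloor n/(s+1)\rfloor$ gadgets. For small enough $\gamma$, the expected number of bad gadgets is at least $n^{1/3}$. The probability that none is bad is then at most $\exp(-n^{1/3})$. Taking $c=\gamma^2/20$ ensures the condition on $\rho$ and completes the proof.
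\end{proof}

\end{document}
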